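# An $n\log n$ Threshold for Snapshot Lower Bounds on Parameterized Gromov–Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized Gromov–Wasserstein distance of Gómez, Ma, Needham and Wang compares two random networks through one node coupling shared by all their realizations. Their lower bounds examine one realization, or *snapshot*, at a time. We determine how far these bounds improve when $k$ snapshots are examined together. For random graph models on $n$ nodes there is a threshold at $k\asymp n\log n$. Below it, the bound can tend to zero while the distance tends to the largest value compatible with this. Above it, the bound is uniformly accurate. For the quadratic distance, the worst-case error in the square has order exactly $\min\{1,\sqrt{n\log n/k}\}$ for $k\le n^{2-\delta}$. We also construct almost maximally distant models whose samples of size $\Omega(n)$ have the same law up to one relabeling of the nodes.

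## 1. Introduction

**Motivating example.** Consider two random graphs on the same nodes. The first is a clique on a fixed half of the nodes, and the second is a clique on a uniformly random half. Without node labels, one draw cannot distinguish the models. Two draws can, since their overlap is visible without labels. How many draws must be examined together to reveal every substantial difference between two models?

**Parameterized Gromov–Wasserstein distance.** Gómez, Ma, Needham and Wang [10] extend the Gromov–Wasserstein (GW) distance [15] to a distance $\mathsf{GW}_{\mathsf C}$ between parameterized families of networks. They bound it below by the Wasserstein distance between the laws of single snapshots, viewed as points of GW space [10, Theorem 3]. Their bounds by weight distributions and edge counts follow from this one.

The same idea applies to $k$ independent snapshots. Let $\mathsf L_k$ be the Wasserstein distance between the laws of the resulting empirical families, with $\mathsf{GW}_{\mathsf C}$ as ground metric. Then $\mathsf L_1$ is the bound of [10], and
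$$\mathsf L_1\le \mathsf L_2\le\dots\le\mathsf{GW}_{\mathsf C}.$$
For a fixed, large number $n$ of nodes, the sampling estimates of [10, Sec. 4.4] give $\mathsf{GW}_{\mathsf C}-\mathsf L_k=O(k^{-1/n^2})$. This decay takes effect only when $k$ is exponential in $n^2$.

**Contributions.** The distance has exponents $p,q\in[1,\infty)$, and our results cover all of them.

1. **Convergence after $n\log n$ snapshots.** For bounded kernels, $O(n\log n)$ snapshots give any fixed accuracy, whatever the parameter spaces (Theorem 1).
2. **Complete failure below the threshold.** For random graph models, $\mathsf{GW}_{\mathsf C}-\mathsf L_k$ never exceeds $2^{-1-1/p}$. Its worst case tends to this value whenever $k=o(n\log n)$ (Theorem 2 and Corollary 4.1). In the worst case, these levels are asymptotically no better than the first.
3. **The sharp rate.** For $p=q$ and $k\le n^{2-\delta}$, the worst case of $\mathsf{GW}_{\mathsf C}^q-\mathsf L_k^q$ is $\min\{1,\sqrt{n\log n/k}\}$ up to constants (Theorems 1 and 3).
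4. **Exact indistinguishability.** Almost maximally distant models can agree in law on every relabeling-invariant statistic of $\Omega(n)$ snapshots (Theorem 4).

The closest hierarchies for classical GW distances sample *nodes* of a single network. Xu and Wu [18] compare laws of sampled distance matrices. Hur, Khoo and Wang [11] compare distances to $k$ reference points, and obtain error $O(\sqrt{\log n/k})$ for the square of a bilinear relaxation of GW. Here every snapshot contains all the nodes, and it is the parameter that is sampled. The law of $k$ snapshots up to relabeling is a $k$-deck, as in combinatorial reconstruction [1] and orbit recovery [4]. Our question is a quantitative reconstruction problem in a transport metric. Techniques taken from other work are credited where they are used.

**Outline.** Section 2 fixes notation. Section 3 defines the hierarchy and proves its convergence. Section 4 contains the constructions, and Section 5 discusses their scope.

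## 2. Preliminary Concepts and Notation

Fix $p,q\in[1,\infty)$ and put $\theta=\min\{1,q/p\}$. All constants may depend on $p$ and $q$.

A *pm-net* [10] is a tuple $\mathcal X=(X,\mu_X,\Omega_X,\nu_X,\omega_X)$. It consists of a probability space of nodes, a compact Polish probability space of parameters, and kernels $\omega_X^s:X\times X\to\mathbb R$ depending continuously on $s\in\Omega_X$. We use two classes.

- $\mathfrak N_n$ consists of the pm-nets with $|X|\le n$, fully supported $\mu_X$, and kernels with values in $[0,1]$.
- $\mathfrak G_n\subset\mathfrak N_n$ consists of the *random graph models*. Here $X=[n]$ with uniform measure, $\Omega_X$ is finite, and each kernel is the adjacency matrix of a simple graph.

Different parameters may carry the same graph. Merging them changes none of the distances below.

Write $\mathcal C(\cdot,\cdot)$ for the set of couplings. For $\pi\in\mathcal C(\mu_X,\mu_Y)$, put
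$$Q_\pi(A,A')=\sum_{x,y,x',y'}|A(x,x')-A'(y,y')|^p\,\pi(x,y)\,\pi(x',y'),\qquad c_\pi(s,t)=2^{-q}\,Q_\pi(\omega_X^s,\omega_Y^t)^{q/p}.$$
The distance of [10] for general parameter spaces is given by
$$\mathsf{GW}_{\mathsf C}(\mathcal X,\mathcal Y)^q=\min_{\pi\in\mathcal C(\mu_X,\mu_Y)}\ \min_{\xi\in\mathcal C(\nu_X,\nu_Y)}\int c_\pi\,d\xi .$$

A permutation $g\in S_n$ acts on graphs by $(gA)(gx,gx')=A(x,x')$. For a coupling $\pi$ of the uniform measure on $[n]$ with itself, its *agreement* with $\tau\in S_n$ is
$$a_\pi(\tau)=\sum_x\pi(x,\tau x).$$

## 3. A Hierarchy of Lower Bounds

### 3.1. Main Definition

For $\mathbf s\in\Omega_X^k$, the *empirical pm-net* $\mathcal X_{\mathbf s}$ has nodes $(X,\mu_X)$, parameter space $[k]$ with uniform measure, and kernels $\omega_X^{s_1},\dots,\omega_X^{s_k}$.

**Definition 3.1 (Snapshot Bound).** For $\mathcal X,\mathcal Y\in\mathfrak N_n$, let
$$\mathsf L_k(\mathcal X,\mathcal Y)^q=\inf_{\Xi\in\mathcal C(\nu_X^{\otimes k},\nu_Y^{\otimes k})}\int\mathsf{GW}_{\mathsf C}(\mathcal X_{\mathbf s},\mathcal Y_{\mathbf t})^q\,d\Xi(\mathbf s,\mathbf t).$$

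If an invariant $\Phi$ is 1-Lipschitz for $\mathsf{GW}_{\mathsf C}$, then the $q$-Wasserstein distance between the laws of $\Phi(\mathcal X_{\mathbf s})$ and $\Phi(\mathcal Y_{\mathbf t})$ is at most $\mathsf L_k$. Thus $\mathsf L_k$ is the best bound obtainable from a stable invariant of $k$ snapshots in the manner of [10].

**Proposition 3.2.** *Let $\mathcal X,\mathcal Y\in\mathfrak N_n$.*

1. $\mathsf L_k^q=\inf_\Xi\int\min_\pi\frac1k\sum_i c_\pi(s_i,t_i)\,d\Xi$.
2. $\mathsf L_k\le\mathsf L_{k+1}\le\mathsf{GW}_{\mathsf C}$.
3. *If $\mathcal X,\mathcal Y\in\mathfrak G_n$, then $\mathsf{GW}_{\mathsf C}\le 2^{-1-1/p}+\mathsf L_1$.*

*Proof.* In (1), the inequality $\le$ is immediate. Conversely, by Birkhoff's theorem, an optimal parameter coupling of $\mathcal X_{\mathbf s}$ and $\mathcal Y_{\mathbf t}$ is given by some $\tau=\tau(\mathbf s,\mathbf t)\in S_k$. Let $\sigma\in S_k$ be uniform and independent of $(\mathbf s,\mathbf t)$. Then $\tau\sigma$ is also uniform and independent of $(\mathbf s,\mathbf t)$. Hence $(s_{\sigma i},t_{\tau\sigma i})_{i\le k}$ has the required marginals, and its optimal matching is the identity.

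For (2), take a coupling of $(k+1)$-tuples in (1), delete a uniformly random index, and keep the same $\pi$. The expected cost is unchanged. The last inequality follows by taking $\Xi$ to be a power of an optimal $\xi$.

For (3), let two adjacency matrices have mean entries $\alpha$ and $\alpha'$. Every coupling has $Q_\pi\ge|\alpha-\alpha'|$. The product coupling $\pi_0$ has
$$Q_{\pi_0}=\alpha+\alpha'-2\alpha\alpha'\le\tfrac12+|\alpha-\alpha'|.$$
Therefore $c_{\pi_0}^{1/q}\le2^{-1-1/p}+\min_\pi c_\pi^{1/q}$ pointwise. Apply Minkowski's inequality. ∎

### 3.2. Convergence of the Hierarchy

**Theorem 1.** *There is $C=C(p,q)$ such that, for all integers $M\ge n\ge3$ and $k\ge1$ and all $\mathcal X,\mathcal Y\in\mathfrak N_n$,*
$$\mathsf{GW}_{\mathsf C}^q-\mathsf L_k^q\le C\sqrt{\frac{M\log M}{k}}+C\Big(\frac{\log M}{M}\Big)^{\theta/2}.$$
*In particular, $\mathsf L_k\to\mathsf{GW}_{\mathsf C}$, and the left side is at most $2C\sqrt{n\log n/k}$ whenever $k\le n^{1+\theta}$.*

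The coupling polytope can have dimension of order $n^2$. The proof replaces it by a much smaller set, using randomized rounding along cycles as in [2, 9].

**Lemma 3.3.** *There is a finite set $\mathcal P\subset\mathcal C(\mu_X,\mu_Y)$ with $\log|\mathcal P|\le CM\log M$ and the following property. For each coupling $\pi$ there is a random $\hat\pi\in\mathcal P$ such that, for all $s,t$,*
$$\mathbb E|c_{\hat\pi}(s,t)-c_\pi(s,t)|\le C(\log M/M)^{\theta/2}.$$

*Proof.* Call an entry of a coupling *active* if it lies in $(0,1/M)$. Active entries are the edges of a bipartite graph on at most $2n$ vertices. If there are more than $4n$ of them, this graph has a subgraph of minimum degree at least three. It therefore has a cycle of length at most $\ell=2\log_2(2n)+2$.

Move the entries on this cycle alternately up and down at equal speed, until one reaches $0$ or $1/M$. Choose between the two directions randomly, so that the mean displacement is zero. This preserves the marginals and reduces the number of active entries. Repeating gives a martingale $(\pi_j)$ from $\pi$ to a coupling $\tilde\pi$ with at most $4n+M\le5M$ nonzero entries.

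Each increment $Z_j=\pi_{j+1}-\pi_j$ has at most $\ell$ nonzero entries, and every entry that moves stays in $[0,1/M]$. Thus
$$\sum_j\mathbb E\|Z_j\|_1^2\le\ell\sum_j\mathbb E\|Z_j\|_2^2=\ell\sum_{x,y}\operatorname{Var}\tilde\pi(x,y)\le\frac\ell M .$$
For fixed $s,t$, write $Q_\pi=\mathcal B(\pi,\pi)$, where $\mathcal B$ is symmetric bilinear with coefficients in $[0,1]$. Then
$$Q_{\tilde\pi}-Q_\pi=2\sum_j\mathcal B(\pi_j,Z_j)+\sum_j\mathcal B(Z_j,Z_j).$$
The terms of the first sum are martingale differences bounded by $\|Z_j\|_1$. It follows that $\mathbb E|Q_{\tilde\pi}-Q_\pi|\le2\sqrt{\ell/M}+\ell/M$.

Classify the couplings with at most $5M$ nonzero entries by the integer matrix $\lfloor M^2\pi\rfloor$. Let $\mathcal P$ contain one coupling from each class, so that $|\mathcal P|\le(n^2(M^2+1))^{5M}$. Let $\hat\pi$ represent the class of $\tilde\pi$. Then $\|\hat\pi-\tilde\pi\|_1\le10/M$, so $|Q_{\hat\pi}-Q_{\tilde\pi}|\le20/M$. Finally, $x\mapsto x^{q/p}$ is $\theta$-Hölder on $[0,1]$, and Jensen's inequality completes the proof. ∎

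*Proof of Theorem 1.* For each $\pi\in\mathcal P$, Kantorovich duality [17, Theorem 5.10] gives potentials with
$$\varphi_\pi(s)+\psi_\pi(t)\le c_\pi(s,t),\qquad \int\varphi_\pi\,d\nu_X+\int\psi_\pi\,d\nu_Y=\min_\xi\int c_\pi\,d\xi\ge\mathsf{GW}_{\mathsf C}(\mathcal X,\mathcal Y)^q.$$
We take them $c_\pi$-conjugate, so each has oscillation at most one. Put
$$V_X(\mathbf s)=\max_{\pi\in\mathcal P}\Big(\int\varphi_\pi\,d\nu_X-\frac1k\sum_i\varphi_\pi(s_i)\Big),$$
and define $V_Y(\mathbf t)$ likewise. By Hoeffding's lemma, each has expectation at most $\sqrt{\log|\mathcal P|/(2k)}$.

Fix $\mathbf s,\mathbf t$, and apply Lemma 3.3 to a coupling minimizing $\sum_ic_\pi(s_i,t_i)$. This gives
$$\min_\pi\frac1k\sum_ic_\pi(s_i,t_i)+C\Big(\frac{\log M}M\Big)^{\theta/2}\ge\min_{\pi\in\mathcal P}\frac1k\sum_ic_\pi(s_i,t_i)\ge\mathsf{GW}_{\mathsf C}(\mathcal X,\mathcal Y)^q-V_X(\mathbf s)-V_Y(\mathbf t).$$
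Integrate against any $\Xi$ and use Proposition 3.2(1). Convergence follows by letting $k\to\infty$ and then $M\to\infty$. For the last assertion take $M=n$. ∎

## 4. Limits of the Hierarchy for Random Graph Models

### 4.1. Main Results

**Theorem 2.** *For every $\delta>0$ there is $c>0$ such that, for all large $n$, some $\mathcal X,\mathcal Y\in\mathfrak G_n$ satisfy*
$$\mathsf{GW}_{\mathsf C}\ge2^{-1-1/p}-\delta\qquad\text{and}\qquad\mathsf L_k\le\delta\quad\text{for all }k\le cn\log n .$$

Together with Theorem 1 and Proposition 3.2, this locates the threshold.

**Corollary 4.1.** *Let $k=k(n)$. As $n\to\infty$,*
$$\sup_{\mathcal X,\mathcal Y\in\mathfrak G_n}(\mathsf{GW}_{\mathsf C}-\mathsf L_k)\longrightarrow\begin{cases}2^{-1-1/p}&\text{if }k/(n\log n)\to0,\\ 0&\text{if }k/(n\log n)\to\infty.\end{cases}$$

**Theorem 3.** *For every $\rho\in(1,2)$ there is $c>0$ such that, for all large $n$, some $\mathcal X,\mathcal Y\in\mathfrak G_n$ satisfy*
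$$\mathsf{GW}_{\mathsf C}^q-\mathsf L_k^q\ge c\min\Big\{1,\sqrt{\frac{n\log n}k}\Big\}\qquad\text{for all }k\le n^\rho .$$

**Theorem 4.** *For every $\delta>0$ there is $c>0$ such that, for all large $n$, there are $\mathcal X,\mathcal Y\in\mathfrak G_n$ with $\mathsf{GW}_{\mathsf C}\ge2^{-1-1/p}-\delta$ and the following property. For $k\le cn$, their samples of size $k$ can be coupled so that they differ by one common permutation of the nodes. In particular, $\mathsf L_k=0$.*

In each construction, a snapshot imposes a random equation on the node alignment. Many such equations can be solved together, but a fixed coupling satisfies only a limited fraction of them. We first collect the common tools and prove Theorem 4, which is the simplest case.

### 4.2. Encoding Vectors as Graphs

The first lemma stores a permutation and a vector in a graph. It controls the distortion of every coupling, including couplings that split mass.

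**Lemma 4.2.** *Let $n\ge3$ and $D\ge n\log n$, and let $E$ be an $\mathbb F_2$-vector space of dimension at most $D$. Let $\phi$ be a random linear functional on $E$, and put $\beta(y)=\mathbb E(-1)^{\phi(y)}$. There are simple graphs $(A_y)_{y\in E}$ on $[n]$ such that, for all $y,y'\in E$, all $g,g'\in S_n$ and all couplings $\pi$,*
$$\Big|Q_\pi(gA_y,g'A_{y'})-\frac{1-a_\pi(g'g^{-1})^2\,\beta(y+y')}2\Big|\le\frac{8\sqrt D}{n}.$$

*Proof.* By relabeling $\pi$, it suffices to treat $g=g'=\mathrm{id}$. Let $A_0$ be a uniformly random graph. For each unordered pair $e$, take an independent copy $\phi_e$ of $\phi$, and set $A_y(e)=A_0(e)+\phi_e(y)$ modulo two. For $\sigma,\tau\in S_n$, let
$$N_{\sigma,\tau}=\#\{(x,x'):A_y(x,x')\ne A_{y'}(\sigma x,\tau x')\}.$$
Set aside the at most $3n$ pairs with $x=x'$, $\sigma x=\tau x'$ or $\sigma x=x'$. Any other pair is counted with probability $(1-\beta(y+y'))/2$ if $\sigma x=x$ and $\tau x'=x'$, and with probability $1/2$ otherwise. Writing $\operatorname{fix}$ for the number of fixed points, we get
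$$\big|\mathbb EN_{\sigma,\tau}-\tfrac12\big(n^2-\operatorname{fix}(\sigma)\operatorname{fix}(\tau)\,\beta(y+y')\big)\big|\le3n .$$
Each variable $(A_0(e),\phi_e)$ affects at most four pairs. By McDiarmid's inequality, $N_{\sigma,\tau}$ deviates from its mean by more than $5n\sqrt D$ with probability at most $2e^{-6D}$. There are at most $4^D(n!)^2\le e^{4D}$ choices of $(y,y',\sigma,\tau)$. Fix an outcome in which no such deviation occurs.

By Birkhoff's theorem, $\pi$ is an average of permutation couplings. Draw $\sigma$ and $\tau$ independently from this mixture. The mean of $N_{\sigma,\tau}/n^2$ is $Q_\pi(A_y,A_{y'})$, and the mean of $\operatorname{fix}(\sigma)\operatorname{fix}(\tau)/n^2$ is $a_\pi(\mathrm{id})^2$. ∎

The next two lemmas are forms of the Johnson and Gilbert–Varshamov bounds from coding theory.

**Lemma 4.3.** *Suppose that any two of $\tau_1,\dots,\tau_N\in S_n$ agree on at most $\zeta n$ nodes, and that $a_\pi(\tau_i)^2\ge\gamma>\zeta$ for all $i$. Then $N\le1/(\gamma-\zeta)$.*

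*Proof.* Let $F(x,y)=\#\{i:\tau_ix=y\}$. Then $N^2\gamma\le(\int F\,d\pi)^2\le\int F^2\,d\pi\le N+N^2\zeta$. ∎

**Lemma 4.4.** *Let $\mathbb A$ be a finite $\mathbb F_2$-vector space, $N\ge1$ and $0<\eta<1$. Some subspace of $\mathbb A^N$ has at least $(|\mathbb A|^\eta/2)^N$ words, any two of which agree in fewer than $\eta N$ positions.*

*Proof.* Take a maximal subspace whose nonzero words have fewer than $\eta N$ zeros. By maximality, every coset contains a word with at least $\eta N$ zeros. There are at most $2^N|\mathbb A|^{(1-\eta)N}$ such words. ∎

### 4.3. Exact Agreement on Linearly Many Snapshots

We use linear systems that are locally solvable but far from solvable, as in lower bounds for graph isomorphism [6, 16].

*Proof of Theorem 4.* Fix $0<\epsilon\le1/8$ and $\mathbb A=\mathbb F_2^r$ with $|\mathbb A|^{\epsilon^2}>4$. Put $B=\lfloor n/|\mathbb A|\rfloor$. Lemma 4.4 gives a subspace $H\subset\mathbb A^B$ of dimension $B$ whose distinct words agree in fewer than $\epsilon^2B$ positions. Identify $B|\mathbb A|$ nodes with $B$ copies of $\mathbb A$. Let $H$ act by translation on each copy and fix the other nodes. For large $n$, distinct elements of $H$ agree on at most $4\epsilon^2n$ nodes.

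Choose $c>0$ so small that $k_0=\lfloor cn\rfloor$ satisfies $\sum_{i<rk_0}\binom{rB}i<2^B$ for large $n$. We can then greedily choose $rB$ linear functionals on $H$, any $rk_0$ of which are independent. Group them into maps $\chi_1,\dots,\chi_B:H\to\mathbb A$. Any $k_0$ of these maps are jointly surjective.

Next choose $v\in\mathbb A^B$ so that each $g\in H$ satisfies fewer than $\epsilon^2B$ of the equations $\chi_j(g)=v_j$. This excludes at most $4^B|\mathbb A|^{(1-\epsilon^2)B}<|\mathbb A|^B$ choices of $v$.

Apply Lemma 4.2 with $E=\mathbb F_2^B$, uniform $\phi$ and $D=n\log n$. Let $e_1,\dots,e_B$ be the standard basis of $E$. Both models choose $j\in[B]$ uniformly and output $gA_{e_j}$. In $\mathcal X$, the element $g$ is uniform on $\chi_j^{-1}(0)$. In $\mathcal Y$, it is uniform on $\chi_j^{-1}(v_j)$.

Given $k\le k_0$ independent draws $(j_i,g_i)$ from $\mathcal X$, choose $\sigma\in H$ with $\chi_{j_i}(\sigma)=v_{j_i}$ for all $i$, as a function of the indices $j_i$ alone. Then $(j_i,\sigma+g_i)$ are independent draws from $\mathcal Y$. This is the required coupling.

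Now fix $\pi$. For parameters $(j,g)$ of $\mathcal X$ and $(j',g')$ of $\mathcal Y$, we have uniformly
$$Q_\pi=\tfrac12\big(1-\mathbf 1_{j=j'}\,a_\pi(g+g')^2\big)+o(1).$$
By Lemma 4.3, at most $2/\epsilon$ elements $\tau\in H$ have $a_\pi(\tau)^2\ge\epsilon$. Together they satisfy at most $2\epsilon B$ of the equations. If $j=j'$, then $g+g'$ satisfies equation $j$. So under any $\xi$, with probability at least $1-2\epsilon$, we have $Q_\pi\ge(1-\epsilon)/2-o(1)$. Take $\epsilon$ small in terms of $\delta$. ∎

### 4.4. A Construction with $n\log n$ Bits of Alignment

The preceding proof can solve only $O(\log|H|)$ equations at once. Another group would not help: a permutation group whose nonidentity elements each move a fixed fraction of the nodes has order $2^{O(n)}$ [12].

We therefore use a set of alignments that is far from being a group, and restore linearity by storing auxiliary vectors in the graphs. These vectors are uniform on affine subspaces, so transporting one model to the other amounts to finding a short solution of a linear system. This link between transport and codes is due to Khot and Naor [13].

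#### 4.4.1. Linearizing Quadratic Equations

Let $\mathcal S\subset\mathbb F_2^\ell$ be the common zero set of a family of polynomials of degree at most two. Fix an integer $J\ge1$ and put $T=16J$. Consider linear functionals on the polynomials of degree at most $T$ in $\mathbb F_2[v_1,\dots,v_\ell]$. Let $U$ be the space of those that vanish on $FP$ whenever $P$ is in the family and $\deg F\le T-2$. Then $\dim U\le(\ell+1)^T$, and $U$ contains the evaluation $\mathrm{ev}_v$ at each $v\in\mathcal S$.

For independent uniform polynomials $f_1,\dots,f_T$ of degree at most one, put
$$\|u\|=2^T\,\mathbb P\big(u(f_1\cdots f_T)=1\big).$$
Clearly $\|\mathrm{ev}_v\|=1$. Linearity in $f_T$ gives $\|u\|\le2^{T-1}$.

Detecting solutions of quadratic equations by the weight of a tensor is a method from [3, 5], and sums of few assignments are studied in [14]. We need the following form of these ideas.

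**Lemma 4.5.** *Let $u\in U$. If $u(1)=1$, then $\|u\|\ge1$. If $\|u\|\le J$, then there is $S\subset\mathcal S$ with $|S|\le2J$ such that $u=\sum_{v\in S}\mathrm{ev}_v$ on polynomials of degree at most two.*

*Proof.* The *cells* at level $j$ are the products $\prod_{i\le j}(f_i+b_i)$, indexed by $b\in\mathbb F_2^j$. They sum to $1$, and each is the sum of its two children at the next level. Let $N_j$ count the cells at level $j$ on which $u$ equals $1$. Then $N_j$ is nondecreasing, $N_0=u(1)$ and $\mathbb EN_T=\|u\|$. This proves the first assertion.

For a cell $F$ at level $j\le T-2$, define $\Lambda(f)=u(Ff)$ for $\deg f\le2$. Call $F$ *pure* if the bilinear form
$$(f,f')\longmapsto\Lambda(ff')+\Lambda(1)\Lambda(f)\Lambda(f')$$
vanishes on polynomials of degree at most one. Let $I_j$ count the impure cells at level $j$.

The four values $\Lambda((f+b)(f'+b'))$, for $b,b'\in\mathbb F_2$, sum to $\Lambda(1)$. If at most one of them is nonzero, the form vanishes at $(f,f')$. So wherever the form is nonzero, parity shows that the number of nonzero values exceeds $\Lambda(1)$ by at least two. A nonzero bilinear form over $\mathbb F_2$ is nonzero on at least a quarter of all pairs. Hence
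$$\mathbb EN_{j+2}\ge\mathbb EN_j+\tfrac12\mathbb EI_j .$$
Suppose $\|u\|\le J$. Summing over the $8J$ even levels $j\le T-2$, we find one with $\mathbb EI_j\le1/4$. Since $\mathbb EN_j\le J$, Markov's inequality gives an outcome with $I_j=0$ and $N_j\le2J$.

A pure cell with $\Lambda(1)=0$ has $\Lambda=0$. For a pure cell with $\Lambda(1)=1$, the functional $\Lambda$ is evaluation at $(\Lambda(v_1),\dots,\Lambda(v_\ell))$. This point lies in $\mathcal S$, because $\Lambda$ annihilates the defining polynomials. Sum over the cells and cancel repeated points. ∎

#### 4.4.2. Permutations Without Short Relations

Fix $\rho\in(1,2)$ and a power of two $\epsilon\le1/8$. Put
$$J=\epsilon^{-4},\qquad\eta=\epsilon^2/(4J).$$
Let $d$ be the largest power of two not exceeding $n^\alpha$, where the constant $\alpha>0$ will be chosen in Section 4.4.3. From now on $n$ is large.

By the Erdős–Sachs theorem [8], there is a $d$-regular graph of girth greater than $4J$ on $m\le d^{4J+1}$ vertices. Let $\Gamma$ be its bipartite double cover, which also has girth greater than $4J$. We regard perfect matchings of $\Gamma$ as elements of $S_m$. Every doubly stochastic $m\times m$ matrix has permanent at least $m!/m^m$ [7], so $\Gamma$ has at least $(d/e)^m$ perfect matchings.

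Label the edges at each left vertex bijectively by $\mathbb A=\mathbb F_2^{\log_2d}$. The perfect matchings then form a subset of $\mathbb A^m$ of density at least $e^{-m}$. Take $K\subset\mathbb A^m$ from Lemma 4.4, and choose a coset of $K$ in which their density is at least $e^{-m}$. Let $\Sigma_0$ be the set of matchings in this coset. Translating the coset to $K$ gives an injection $\iota:\Sigma_0\to K$.

Call a sequence $(\sigma_1,\dots,\sigma_l)$ in $\Sigma_0$ *reduced* if consecutive terms differ. Its *product* is the alternating composition $\cdots\sigma_3\sigma_2^{-1}\sigma_1$.

**Lemma 4.6.** *The product of a nonempty reduced sequence of even length at most $4J$ has at most $\epsilon^2m$ fixed points. The products of two distinct reduced sequences of odd lengths at most $2J$ agree on at most $\epsilon^2m$ points.*

*Proof.* Starting at a left vertex of $\Gamma$, follow the matchings in turn. At each step, the current vertex is a bijective function of the starting vertex. Consecutive matchings share fewer than $\eta m$ edges, so at most $4J\eta m=\epsilon^2m$ of these walks ever backtrack. By the girth condition, the others are not closed.

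For the second assertion, follow one sequence by the reverse of the other, and cancel equal terms at the junction. The result is nonempty, reduced and of even length. Its product fixes exactly the points where the two original products agree. ∎

Put $B=\lfloor n/m\rfloor$. Let $G=S_m^B$ act on $B$ disjoint blocks of nodes, fixing the other nodes. Apply Lemma 4.4 again, with alphabet $K$ and the same $\eta$, to obtain $K'\subset K^B$. Extend $\iota$ blockwise. The set $\iota(\Sigma_0^B)$ has density at least $e^{-mB}$ in some coset $c_0+K'$. Define
$$\Sigma=\{\sigma\in\Sigma_0^B:\iota(\sigma)\in c_0+K'\}\subset G.$$
The two applications of Lemma 4.4 give
$$|\Sigma|\ge e^{-mB}\big(|K|^\eta/2\big)^B\ge\big(d^{\eta^2}/(4e)\big)^{mB}.\tag{1}$$

#### 4.4.3. The Two Models

Regard the permutation matrix of $g\in S_m$ as an element $\hat g$ of the field of order $2^{m^2}$, and put
$$h(g)=(1,\hat g,\dots,\hat g^{2J}).$$
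By the Vandermonde determinant, the values of $h$ at any $2J+1$ distinct permutations are linearly independent over $\mathbb F_2$.

There is a Boolean circuit of size polynomial in $m$ that reads two binary matrices, checks that they represent a pair $(g,\sigma)\in S_m\times\Sigma_0$, and outputs $h(g)$, $h(\sigma g)$ and the coordinates of $\iota(\sigma)$ in a basis of $K$. Indeed, membership in $\Sigma_0$ requires only looking up edges of $\Gamma$ and checking the linear equations of a coset, and both can be built into the circuit.

Introduce one variable per wire, one equation of degree at most two per gate, and one equation requiring acceptance. The solutions correspond bijectively to $S_m\times\Sigma_0$. Let $U$ be the space associated with this system in Section 4.4.1. Applying $u\in U$ to the output variables defines linear maps $\lambda$, $\lambda'$ and $\mathrm{msg}$ on $U$, with
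$$\lambda(\mathrm{ev}_{g,\sigma})=h(g),\qquad\lambda'(\mathrm{ev}_{g,\sigma})=h(\sigma g),\qquad\mathrm{msg}(\mathrm{ev}_{g,\sigma})=\iota(\sigma)\in K.$$
The leading $1$ in $h$ is output by a constant gate, so $\lambda(u)=h(g)$ implies $u(1)=1$. Extend $h$, $\mathrm{ev}$ and these three maps blockwise. For $u\in U^B$, put $\|u\|=B^{-1}\sum_b\|u_b\|$.

Fix two more constants, an integer $r\ge1$ and $\kappa\in[0,1)$. Let $W$ be the vector space of affine maps $w:K^B\to\mathbb F_2^r$. Both models have parameter space
$$\Omega=G\times U^B\times W$$
with uniform measure. For $s=(g,z,w)$, define
$$\begin{aligned}
y_X(s)&=\Big(\big(w,\ \lambda z+h(g),\ \lambda'z,\ \mathrm{msg}(z)+K'\big),\ \ z,\ \ w(\mathrm{msg}(z))\Big),\\
y_Y(s)&=\Big(\big(w,\ \lambda z,\ \lambda'z+h(g),\ \mathrm{msg}(z)+c_0+K'\big),\ \ z,\ \ w(\mathrm{msg}(z))+w(0)\Big).
\end{aligned}$$
We call the three components the *header*, the *body* and the *flag*. These vectors lie in an $\mathbb F_2$-space $E$ of dimension at most $nm^{C}$, where $C$ depends only on $\epsilon$ and $r$. Choose $\alpha$ so small that $m=o(n)$ and $\dim E\le D:=n^{3-\rho}$. By (1), there is then a constant $c_1>0$ with
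$$\log|\Sigma|\ge c_1n\log n.\tag{2}$$

Let $\phi$ be the sum of three independent random functionals.

- On the header, use a uniform functional.
- On the body, use the sum of $R=\epsilon2^{T-1}$ independent copies of $u\mapsto u_b(f_1\cdots f_T)$, with $b,f_1,\dots,f_T$ uniform.
- On the flag, use zero with probability $\kappa$ and a uniform functional otherwise.

If $y$ has nonzero header, then $\beta(y)=0$. If it has zero header and body $u$, then
$$\beta(y)=(1-2^{1-T}\|u\|)^R\cdot\begin{cases}1&\text{if the flag is zero},\\ \kappa&\text{otherwise.}\end{cases}\tag{3}$$
Put $\beta_0=(1-2^{1-T})^R$, so that $1-\epsilon\le\beta_0\le e^{-\epsilon}$.

Take the graphs of Lemma 4.2, and define $\mathcal X,\mathcal Y\in\mathfrak G_n$ by
$$\omega_X^s=gA_{y_X(s)},\qquad\omega_Y^s=gA_{y_Y(s)}.$$

For $s=(g,z,w)$ and $t=(g',z',w')$, write $u=z+z'$ and call $\mathrm{msg}(u)$ the *message* of the pair. The header of $y_X(s)+y_Y(t)$ is zero exactly when
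$$w=w',\qquad\lambda u=h(g),\qquad\lambda'u=h(g'),\qquad\mathrm{msg}(u)\in c_0+K'.\tag{4}$$
In that case the flag is $w(\mathrm{msg}(u))$, and Lemma 4.5 gives $\|u\|\ge1$. Hence the *score*
$$\mathrm{sc}_\pi(s,t)=a_\pi(g'g^{-1})^2\,\beta\big(y_X(s)+y_Y(t)\big)$$
always lies in $[0,\beta_0]$. Define the decreasing function $\Psi(x)=2^{-q}((1-x)/2)^{q/p}$. Since $\beta_0<1$ is a constant, Lemma 4.2 gives, uniformly in $\pi,s,t$,
$$c_\pi(s,t)=\Psi(\mathrm{sc}_\pi(s,t))+O(\Delta),\qquad\Delta=n^{(1-\rho)/2}.\tag{5}$$

#### 4.4.4. Fixed and Adapted Couplings

A fixed node coupling can score well on only a few messages.

**Lemma 4.7.** *Fix $\pi$ and $\gamma\ge\epsilon$. The pairs with score at least $\gamma$ have at most $1/(\gamma-4\epsilon^2)$ distinct messages.*

*Proof.* Such a pair satisfies (4). By (3), we have $\epsilon\le e^{-\epsilon\|u\|}$, so $\|u\|\le\epsilon^{-2}$. Call a block $b$ *light* if $\|u_b\|\le J$. All but $\epsilon^2B$ blocks are light.

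In a light block, Lemma 4.5 expresses $u_b$, on the output variables, as a sum of evaluations at no more than $2J$ distinct pairs $(x_i,\sigma_i)\in S_m\times\Sigma_0$. View each pair as an edge labeled $\sigma_i$ from $x_i$ to $\sigma_ix_i$, in a bipartite graph on two copies of $S_m$. By (4),
$$\sum_ih(x_i)=h(g_b),\qquad\sum_ih(\sigma_ix_i)=h(g'_b).$$
The independence property of $h$ shows that the vertices of odd degree are exactly $g_b$ on the left and $g_b'$ on the right. There is no cycle, since its labels would form a reduced sequence with identity product, contrary to Lemma 4.6. The edges therefore form a single path from $g_b$ to $g_b'$.

Reading along this path gives a reduced sequence of odd length at most $2J$. Its product is $g_b'g_b^{-1}$, and $\mathrm{msg}(u_b)=\sum_i\iota(\sigma_i)$.

Now take two pairs with score at least $\gamma$ and different messages. Both messages lie in $c_0+K'$, so they agree in fewer than $\eta B$ blocks. In any other block that is light for both pairs, the two reduced sequences differ, and their products agree on at most $\epsilon^2m$ nodes. Thus the two permutations $g'g^{-1}$ agree on at most
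$$(2\epsilon^2+\eta+\epsilon^2)n+m\le4\epsilon^2n$$
nodes. Each has squared agreement at least $\gamma$ with $\pi$. Choose one pair per message and apply Lemma 4.3. ∎

A coupling chosen after seeing the snapshots has all of $\Sigma$ available. Let $w_1,\dots,w_k$ be independent and uniform in $W$. For $\sigma\in\Sigma$, put
$$F_\sigma=\#\{i:w_i(\iota(\sigma))\ne0\}.$$

**Lemma 4.8.** *Uniformly in $k$,*
$$\mathsf L_k^q\le\Psi(\beta_0)+\big(\Psi(\kappa\beta_0)-\Psi(\beta_0)\big)\,\frac{\mathbb E\min_{\sigma\in\Sigma}F_\sigma}{k}+O(\Delta).$$

*Proof.* Draw $s_i=(g_i,z_i,w_i)$ independently. Choose a minimizer $\sigma$ of $F_\sigma$ as a function of $w_1,\dots,w_k$ alone, and set
$$t_i=(\sigma g_i,\ z_i+\mathrm{ev}_{g_i,\sigma},\ w_i).$$
For fixed $\sigma$, the map $(g,z)\mapsto(\sigma g,z+\mathrm{ev}_{g,\sigma})$ is a bijection of $G\times U^B$. Conditioning on the $w_i$ therefore shows that the $t_i$ are independent and uniform.

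Each pair $(s_i,t_i)$ satisfies (4), with $\|u\|=1$ and message $\iota(\sigma)$. Under the permutation coupling given by $\sigma$, its score is $\beta_0$ if $w_i(\iota(\sigma))=0$ and $\kappa\beta_0$ otherwise. Apply (5) and Proposition 3.2(1). ∎

The values of a uniform affine map at two distinct points are independent and uniform. So the variables $F_\sigma$ are identically distributed and pairwise independent. Chebyshev's inequality gives, for any $j$,
$$\mathbb P(F_\sigma\le j)\ge|\Sigma|^{-1/2}\quad\Longrightarrow\quad\mathbb P\big(\min_\sigma F_\sigma>j\big)\le|\Sigma|^{-1/2}.\tag{6}$$

### 4.5. The Threshold and the Sharp Rate

*Proof of Theorem 2.* Take $\rho=3/2$, $\kappa=0$ and $2^{-r}=\epsilon^2$.

Fix $\pi$. By Lemma 4.7, the pairs of score at least $\epsilon$ have their messages in a list of size at most $2/\epsilon$, which depends only on $\pi$. Since $\kappa=0$, such a pair has zero flag, so $w$ vanishes somewhere on this list. The latter event depends only on $s$ and has probability at most $2\epsilon$. By (5),
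$$\mathsf{GW}_{\mathsf C}^q\ge(1-2\epsilon)\Psi(\epsilon)-o(1).$$

On the other hand, $\mathbb P(F_\sigma=0)=2^{-rk}$. By (2), this is at least $|\Sigma|^{-1/2}$ for $k\le cn\log n$, where $c=c_1/(2r)$. Then (6) and Lemma 4.8 give
$$\mathsf L_k^q\le\Psi(1-\epsilon)+o(1).$$
Since $\Psi(0)^{1/q}=2^{-1-1/p}$ and $\Psi(1)=0$, it suffices to take $\epsilon$ small in terms of $\delta$. ∎

*Proof of Theorem 3.* Take $\epsilon=1/8$, $\kappa=3/4$ and $r=1$, so that $\kappa\beta_0\ge21/32$.

Fix $\pi$. By Lemma 4.7, the pairs with score greater than $\kappa\beta_0$ have at most $32/19$ distinct messages, hence at most one. They also have zero flag. A uniform $w$ vanishes at a given point with probability $1/2$, so every $\xi$ gives these pairs mass at most $1/2$. No score exceeds $\beta_0$, and therefore
$$\mathsf{GW}_{\mathsf C}^q\ge\tfrac12\big(\Psi(\beta_0)+\Psi(\kappa\beta_0)\big)-O(\Delta).$$
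Put $c_2=\Psi(\kappa\beta_0)-\Psi(\beta_0)>0$. Lemma 4.8 yields
$$\mathsf{GW}_{\mathsf C}^q-\mathsf L_k^q\ge c_2\Big(\frac12-\frac{\mathbb E\min_\sigma F_\sigma}k\Big)-O(\Delta).\tag{7}$$

Let $k\le n^\rho$, and set
$$\gamma=\min\Big\{\frac12,\sqrt{\frac{\log|\Sigma|}{32k}}\Big\},\qquad j=\lfloor(\tfrac12-\gamma)k\rfloor .$$
Each $F_\sigma$ is binomial with parameters $k$ and $1/2$. The relative entropy of a coin of bias $x$ with respect to a fair coin is at most $4(x-\frac12)^2$. The standard entropy bound for binomial coefficients thus gives, for large $n$,
$$\mathbb P(F_\sigma=j)\ge\frac{e^{-4k(\gamma+1/k)^2}}{k+1}\ge\frac{e^{-8}\,|\Sigma|^{-1/4}}{k+1}\ge|\Sigma|^{-1/2}.$$
By (6), we have $\min_\sigma F_\sigma\le j$ outside an event of probability at most $\zeta=|\Sigma|^{-1/2}$. On that event, bound the minimum by one fixed $F_\sigma$, whose variance is $k/4$, and use the Cauchy–Schwarz inequality. Since $\gamma\ge1/(2\sqrt k)$ and $\zeta\to0$, we obtain
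$$\frac12-\frac{\mathbb E\min_\sigma F_\sigma}k\ge(1-\zeta)\gamma-\frac12\sqrt{\frac\zeta k}\ge\frac\gamma2 .$$
By (2), $\gamma$ is at least a constant times $\min\{1,\sqrt{n\log n/k}\}$. In particular, $\Delta=o(\gamma)$ uniformly for $k\le n^\rho$. Substituting into (7) proves the theorem. ∎

**Remark 4.9 (Random Metric Spaces).** Replace each adjacency matrix $A$ by the metric equal to $(1+A)/2$ off the diagonal. Every distortion $Q_\pi^{1/p}$ is then at least half its former value, with equality for permutation couplings. Our upper estimates on $\mathsf L_k$ use only permutation couplings. Hence Theorems 2–4 also hold for random metric space models, with distances scaled by $1/2$.

## 5. Discussion, Limitations, and Future Work

The threshold comes from having to couple the parameters as well as the nodes. For the fixed-parameter distance of [10] with $p=q$, the function $t\mapsto c_\pi(t,t)$ is a convex combination of at most $n^4$ fixed bounded functions. Sampling the same $k$ parameters in both families therefore gives expected error $O(\sqrt{\log n/k})$ in the $q$-th power, by the argument of [11, Theorem 3.7]. Time-varying networks need only logarithmically many snapshots, whereas random graph models can need $n\log n$.

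The quantity $\mathsf L_k$ is defined from population laws. We do not claim that it is efficiently computable, or that it can be estimated from a single sample of size $k$. The examples are worst cases, and their constants have not been optimized.

Two questions remain open. Our upper and lower rates match for $k\le n^\rho$ with any fixed $\rho<1+\theta$, and we do not know the sharp rate for larger $k$. We also do not know whether $\mathsf L_k$ can be exactly zero, rather than arbitrarily small, when $k/n\to\infty$ and the models stay a fixed distance apart.
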